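# Mixing $p$ Level Methods at an Oracle Cost Logarithmic in $p$ under a Level-Set Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixed algorithm is proposed for minimizing a nondifferentiable convex function. It combines $p$ level methods, each with its own norm, starting point, localization set and prox-function of size at most $M$. It is assumed that, for one unknown method, the function is 1-Lipschitz in its norm and its localization set contains all $\Delta$-solutions. Nothing is assumed about the relation of the other methods to the function. The algorithm finds an $\varepsilon$-solution in
$$O\Big(\frac{M^2}{\varepsilon^2}+\frac{M^2\ln p}{\Delta\min\{\varepsilon,\Delta\}}\Big)$$
oracle calls, plus a term logarithmic in the initial distances. The estimate does not depend on the dimension or on the equivalence constants of the norms. Arbitrary relaxation steps are allowed, and all earlier cutting planes may be discarded at every iteration. For $\Delta\le\varepsilon\le M/48$ and $p\ge(M/\Delta)^4$, a matching lower estimate is proved for deterministic methods in dimension $p$. If the localization set is only known to contain the exact solutions, $p-1$ calls may be necessary. Only oracle calls are counted: the auxiliary problem of an iteration can have size exponential in $p$.

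**Keywords:** Nondifferentiable optimization · Mixed algorithms · Level methods · Cutting planes · Oracle complexity · Convex functions

## 1 Introduction

The speed of a minimization method depends on how well its norm and its starting point suit the problem, and this is rarely known in advance. Mixed algorithms [1,2] address the difficulty by applying several methods in one process. Yarullin [3] constructed such algorithms from a bundle method that periodically discards its cutting planes. He showed that, for a function with bounded level sets, arbitrary relaxation steps preserve the complexity estimate of the basic method.

The purpose of mixing, however, is to obtain the speed of the best participating method. Running $p$ methods in turn achieves this with $p$ times as many oracle calls. Natural lists of methods, such as all rescalings of a few unknown variables, are far too long for that.

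In this paper it is shown that the factor $p$ can be replaced by $O(\ln p)$ for level methods in arbitrary, unrelated norms with strongly convex prox-functions. It suffices that one method has a correct Lipschitz constant and a localization set containing all $\varepsilon$-solutions (Theorem 1, which also has an additive logarithm of the initial distances). If that set contains the initial level set, then $p$ enters only a term of lower order in $1/\varepsilon$ (Theorem 2). Theorem 3 shows that, for deterministic methods in large dimension, the logarithm cannot be removed. It also shows that localizing only the exact solutions leaves a cost linear in $p$. Thus a bound on a level set, which in [3] controls the relaxation steps, also makes mixing cheap.

## 2 Problem Setting

Let $f$ be a convex function on $\mathbb R^n$ that attains its minimum $f^*$ at a point $x^*$. Put
$$X^*(\varepsilon)=\{x:f(x)\le f^*+\varepsilon\},\qquad L(y)=\{x:f(x)\le f(y)\},\qquad t_+=\max\{t,0\}.$$
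Points of $X^*(\varepsilon)$ are called $\varepsilon$-solutions. An oracle call at $x$ returns $f(x)$ and some $s\in\partial f(x)$.

Fix $M>0$. For each $j=1,\dots,p$ a *geometry* is given. It consists of a norm $\|\cdot\|_j$ with dual norm $\|\cdot\|_{j,*}$, a convex compact set $Q_j$, a point $o_j\in Q_j$, and a continuously differentiable function $\omega_j$ on $Q_j$. The distance
$$V_j(x,y)=\omega_j(x)-\omega_j(y)-\langle\nabla\omega_j(y),x-y\rangle$$
is required to satisfy
$$V_j(x,y)\ge\tfrac12\|x-y\|_j^2,\qquad V_j(x,o_j)\le\tfrac12M^2,\qquad x,y\in Q_j. \tag{1}$$
In particular, $\|x-o_j\|_j\le M$ on $Q_j$. Denote $C_j=Q_j-Q_j$. This set is convex and symmetric.

For $\Delta\ge0$, geometry $j$ is called *$\Delta$-valid* if
$$|f(x)-f(y)|\le\|x-y\|_j\quad\text{for all }x,y\in\mathbb R^n,\qquad X^*(\Delta)\subset Q_j. \tag{2}$$
In this case $Q_j$ contains a ball of radius $\Delta$, so $\Delta\le M$.

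The Lipschitz constant 1 is a normalization. Suppose that $f$ is $\eta$-Lipschitz in some Euclidean norm and $X^*(\Delta)$ lies in a ball of radius $\rho$. Multiplying the norm by $\eta$ gives a $\Delta$-valid geometry with $M=\eta\rho$. For the $\ell_1$-norm, the usual prox-functions give $M=O(\eta\rho\sqrt{\ln n})$.

When a valid geometry is known, mirror descent and level methods need $O(M^2/\varepsilon^2)$ calls, and this order is optimal in large dimension [4,5]. Here it is required to find a point of $X^*(\varepsilon)$ knowing only that at least one of the $p$ geometries is $\Delta$-valid.

## 3 Minimization Method

The main part of the method is a procedure $\pi=\pi(\bar z,\varepsilon,\Delta)$ with input parameters
$$\bar z\in\mathbb R^n,\qquad 0<\varepsilon\le M,\qquad 0<\Delta\le M.$$
It keeps a record point $z$. For each geometry it also keeps a point $y_j$, an estimate $g_j$ of the gap, a counter $B_j$ and a weight $W_j$.

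**Step 0.** Put
$$k=\big\lceil(480M/\Delta)^2\big\rceil,\qquad \theta=\frac{\min\{1,\varepsilon/\Delta\}}{20k}. \tag{3}$$
Set $I=\{1,\dots,p\}$ and $z=\bar z$, and compute $f(z)$. For $j\in I$ set
$$y_j=o_j,\qquad g_j=M+\|\bar z-o_j\|_j,\qquad B_j=0,\qquad W_j=1/p.$$

**Step 1.** If $I=\emptyset$, stop and return $z$. Otherwise put $w_j=W_j/\sum_{i\in I}W_i$, and write $w(T)=\sum_{j\in T}w_j$ for $T\subset I$. Choose a weighted median $\hat g$ among the numbers $g_j$, so that each of the sets
$$P=\{j\in I:g_j\ge\hat g\},\qquad J=\{j\in I:g_j\le\hat g\}$$
has weight at least $1/2$. Put $d=\max\{\hat g,\Delta\}$ and $a_j=(y_j-z)/g_j$. Define the norm
$$|v|_w=\max\big\{\langle s,v\rangle:\ w(\{j\in I:\|s\|_{j,*}>1\})\le\theta\big\}. \tag{4}$$

**Step 2.** Find numbers $u_j\in[0,1]$, $j\in P$, such that
$$\Big|\sum_{j\in T}w_ju_ja_j\Big|_w\le\frac1{20}\qquad\text{for all }T\subset P\text{ with }w(T)\le\theta, \tag{5}$$
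and such that one of the following conditions holds, where $A=\sum_{j\in P}w_ju_ja_j$:

- (A) $\sum_{j\in P}w_ju_j\ge1/8$;
- (B) $\sum_{j\in P}w_ju_j\le k\theta$ and $w(\{j\in J:(10\Delta/3)A\notin C_j\})\ge1/32$.

Choose the trial point
$$x=\frac{\sum_{j\in P}(w_ju_j/g_j)\,y_j}{\sum_{j\in P}w_ju_j/g_j}\quad\text{in case (A)},\qquad x=z+10dA\quad\text{in case (B)}. \tag{6}$$

**Step 3.** Call the oracle at $x$ and form the cutting plane $\ell(y)=f(x)+\langle s,y-x\rangle$. Choose any point $z'$ with known value such that
$$f(z')\le\min\{f(z),f(x)\}. \tag{7}$$

**Step 4.** Delete from $I$ every index $j$ that satisfies at least one of the conditions

- (a) $\|s\|_{j,*}>1$;
- (b) $f(x)<f(z)-2g_j$;
- (c) $\ell(y_j)>f(z')+2M$;
- (d) $j\in J$, $f(x)\le f(z)+d$ and $x-z\notin(3d/\Delta)C_j$.

**Step 5.** For each remaining $j$ compute
$$\tau_j=f(z')-g_j,\qquad D_j=(\ell(y_j)-\tau_j)_+,\qquad e_j=(D_j/g_j-1/40)_+. \tag{8}$$
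Multiply $W_j$ by $\exp(-80\theta e_j)$ and increase $B_j$ by $D_j^2$. Let $\hat f_j$ be the maximum of $\ell$ and any collection of earlier cutting planes, and put $R_j=\{y\in Q_j:\hat f_j(y)\le\tau_j\}$.

- If $R_j\neq\emptyset$ and $B_j\le M^2$, replace $y_j$ by $\arg\min\{V_j(y,y_j):y\in R_j\}$.
- Otherwise halve $g_j$ and reset $y_j=o_j$, $B_j=0$. If now $2g_j\le\varepsilon$, delete $j$ from $I$.

**Step 6.** Set $z=z'$ and go to Step 1.

Some comments on the procedure precede its analysis.

**Remark 1.** Any relaxation method, including a heuristic one, may supply $z'$ in (7), as in [3]. The calls that such a method makes itself are not counted below. The better of $z$ and $x$ is always an admissible choice and needs no additional call. The choice $\hat f_j=\ell$ is also admissible, so no cutting plane has to be stored.

**Remark 2.** A weighted average of the points $y_j$ would be a poor trial point. One wrong geometry of negligible weight can move the average arbitrarily far in the valid norm. The answer of the oracle may then refute that geometry alone.

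Condition (5) prevents this, because it limits the influence of every group of small weight. In case (A) the condition is met while a fixed share of the weight is retained, and an average can be used. In case (B) the disagreement among the methods yields a point that many geometries place outside a level set. If the value there is low, all these geometries are refuted. If it is high, the cutting plane either refutes enough weight or is deep on average.

**Remark 3.** For one Euclidean geometry the estimate of [3] is $O(\varepsilon^{-6})$. Proximal bundle methods are known to admit the estimate $O(\varepsilon^{-3})$ [6], and $O(\varepsilon^{-2})$ with suitable parameters [7,8]. The new feature of the results below is therefore the dependence on $p$. The parallel bundle method of [7] adapts to an unknown parameter by making one call per copy at every iteration.

The closest earlier results concern model selection in online learning [9,10]. They combine many norms with a logarithmic overhead, but use bounds on the subgradients that are correct in each of the norms. In (2) only one such bound has to be correct. Deleting a norm when its bound fails can waste one call per norm, and Theorem 3 shows that this loss is unavoidable without the level-set assumption. Centerpoint methods [11] remove a share of about $1/(n+1)$ of the weight per call. Step 2 serves as a substitute for a centerpoint that does not depend on $n$.

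Several ingredients come from earlier work:

- Step 5 uses the non-Euclidean level projections of [5], a halving rule in the spirit of [12], and multiplicative weights [13].
- Condition (5) is a form of the resilience used in robust estimation [14].
- Lemma 1 is a variant of the martingale argument for uniformly convex spaces [15], combined with Lévy's reflection.
- The proof of Lemma 2 is modeled on the change-of-density and exhaustion arguments of the Nikishin–Maurey factorization theory [16].

The first two lemmas show that Step 2 can always be performed.

**Lemma 1.** *Let $\sum_{i=1}^k\|v_i\|_j^2\ge32M^2$, and let $\sigma_1,\dots,\sigma_k$ be independent uniform random signs. Then $\sum_i\sigma_iv_i\notin C_j$ with probability at least $1/4$.*

*Proof.* Omit the index $j$. Suppose first that some $v_i\notin C$. Two sums that differ only in $\sigma_i$ cannot both belong to $C$, since their half-difference is $\pm v_i$. The probability is then at least $1/2$. So assume that all $v_i\in C$.

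On $2C$ define
$$\varphi(x)=\min\{V(a,o)+V(b,o):\ a,b\in Q,\ 2(a-b)=x\}.$$
By (1), $0\le\varphi\le M^2$. Let $x\pm v\in2C$, and let $(a_\pm,b_\pm)$ be minimizing pairs for these two points. The midpoint of the two pairs is feasible for $x$, and $(a_+-a_-)-(b_+-b_-)=v$. Strong convexity gives
$$\frac{\varphi(x+v)+\varphi(x-v)}2-\varphi(x)\ge\frac{\|a_+-a_-\|^2+\|b_+-b_-\|^2}{8}\ge\frac{\|v\|^2}{16}. \tag{9}$$

Put $X_i=\sum_{l\le i}\sigma_lv_l$. Let $\nu$ be the first $i$ with $X_i\notin C$, and $\nu=\infty$ if there is none. If $\nu\ge i$, then $X_{i-1}\pm v_i\in2C$. Hence (9) yields
$$M^2\ge\mathbb E\,\varphi(X_{\min\{\nu,k\}})-\varphi(0)\ge\frac1{16}\sum_{i=1}^k\Pr(\nu\ge i)\|v_i\|^2\ge2M^2\Pr(\nu=\infty).$$
Thus $\Pr(\nu\le k)\ge1/2$.

Given $\nu=i$ and the first $i$ signs, the vector $Y=X_k-X_i$ is symmetrically distributed. At least one of the points $X_i\pm Y$ lies outside $C$, because their midpoint does. Therefore $\Pr(X_k\notin C)\ge\frac12\Pr(\nu\le k)\ge1/4$. ∎

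**Lemma 2.** *Numbers $u_j$ with the properties required at Step 2 exist.*

*Proof.* By (3), $k\theta\le1/20$ and $\theta<10^{-6}$. The vectors $s$ admitted in (4) form a symmetric compact neighborhood of zero, so $|\cdot|_w$ is indeed a norm. Taking a maximizer $s$ in (4) shows that
$$w(\{j\in I:\|v\|_j<|v|_w\})\le\theta\qquad\text{for every }v. \tag{10}$$

Consider the seminorm
$$\mathcal N(u)=\max\Big\{\Big|\sum_{j\in T}w_ju_ja_j\Big|_w:\ T\subset P,\ w(T)\le\theta\Big\}.$$
Let $u$ maximize $\sum_{j\in P}w_j\ln u_j$ subject to $0<u_j\le1$ and $\mathcal N(u)\le1/20$. Small positive vectors are feasible, and the objective tends to $-\infty$ as a coordinate tends to zero. Hence the maximum is attained.

Put $U=\{j\in P:u_j\le1/2\}$. If $w(U)\le w(P)/2$, then $\sum_Pw_ju_j\ge w(P)/4\ge1/8$, and (5) and (A) hold. Assume from now on that $w(U)>w(P)/2$.

We construct disjoint sets $T_1,\dots,T_k\subset U$ such that
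$$w(T_i)\le\theta,\qquad |A_i|_w>\frac1{100},\qquad\text{where }A_i=\sum_{j\in T_i}w_ju_ja_j. \tag{11}$$
Suppose that fewer than $k$ sets have been constructed, and let $U'$ be the rest of $U$. Then $w(U')\ge w(P)/2-1/20\ge w(P)/3$. Define $u'=2u$ on $U'$ and $u'=\frac34u$ on $P\setminus U'$. We have $0<u'_j\le1$, and passing from $u$ to $u'$ increases the objective by at least
$$w(P)\Big(\frac13\ln2-\frac23\ln\frac43\Big)=\frac{w(P)}3\ln\frac98>0.$$
So $u'$ is infeasible. Since $u'=\frac34u+\frac54u\mathbf 1_{U'}$, we obtain
$$\frac1{20}<\mathcal N(u')\le\frac3{80}+\frac54\mathcal N(u\mathbf 1_{U'}).$$
Thus $\mathcal N(u\mathbf 1_{U'})>1/100$, which provides the next set in (11).

Put $v_i=(5\Delta/3)A_i$. By (10) and (11), for each $i$ the inequality $\|v_i\|_j>\Delta/60$ fails only on a set of indices $j$ of weight at most $\theta$. The indices for which it fails for more than $k/2$ values of $i$ therefore have weight at most $2\theta$. The other indices of $J$ have weight at least $1/4$, and each of them satisfies
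$$\sum_i\|v_i\|_j^2\ge\frac k2\Big(\frac\Delta{60}\Big)^2\ge32M^2.$$
By Lemma 1 and averaging, there are signs $\sigma_i$ such that $\sum_i\sigma_iv_i\notin C_j$ on a subset of $J$ of weight at least $1/16$.

Let $A^\pm$ be the sum of the vectors $A_i$ with $\sigma_i=\pm1$. Then $\sum_i\sigma_iv_i$ is the half-difference of $(10\Delta/3)A^+$ and $(10\Delta/3)A^-$. Hence one of these two vectors lies outside $C_j$ on a subset of $J$ of weight at least $1/32$. Keep $u_j$ on the union of the corresponding sets $T_i$, and replace it by zero elsewhere. This preserves (5) and gives (B). ∎

**Lemma 3.** *Let geometry $j$ be $\Delta$-valid. Then $j$ is never deleted at Step 4. Initially, and at the end of every iteration that begins with $j\in I$,*
$$f(z)-f^*\le2g_j. \tag{12}$$

*Proof.* Initially $f(\bar z)-f^*\le\|\bar z-x^*\|_j\le g_j$. Suppose that (12) holds at the beginning of an iteration.

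Condition (a) fails by (2), and condition (b) fails by (12). Condition (c) fails because
$$\ell(y_j)\le f(y_j)\le f^*+\|y_j-x^*\|_j\le f(z')+2M.$$
To check (d), let $j\in J$ and $f(x)\le f(z)+d$. Since $g_j\le d$, both $x$ and $z$ belong to $X^*(3d)$. As $\Delta\le d$, convexity shows that the points
$$x^*+\frac\Delta{3d}(x-x^*),\qquad x^*+\frac\Delta{3d}(z-x^*)$$
belong to $X^*(\Delta)\subset Q_j$. Hence $x-z\in(3d/\Delta)C_j$, and (d) fails.

By (7), it remains to show that $g_j$ is not halved when $f(z')-f^*\ge g_j$. In that case $\tau_j\ge f^*$. The same was true at every iteration since the last reset (or since the start), because the record value does not increase. So $x^*\in R_j$ at all these iterations, including the present one.

At any of them let $y_j'=\arg\min\{V_j(y,y_j):y\in R_j\}$. Since $\ell(y_j')\le\tau_j$ and $\|s\|_{j,*}\le1$, we have $\|y_j'-y_j\|_j\ge D_j$. The optimality condition $\langle\nabla\omega_j(y_j')-\nabla\omega_j(y_j),x^*-y_j'\rangle\ge0$ gives
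$$V_j(x^*,y_j)-V_j(x^*,y_j')\ge V_j(y_j',y_j)\ge D_j^2/2.$$
Summation yields $B_j\le2V_j(x^*,o_j)\le M^2$. Together with $R_j\ne\emptyset$, this means that no halving occurs. ∎

The next lemma does not assume that any geometry is valid.

**Lemma 4.** *Every iteration multiplies $\sum_{j\in I}W_j$ by at most $1-\theta$.*

*Proof.* Below, $I$, $w_j$, $g_j$ and $y_j$ refer to the beginning of the iteration. Note that $g_j>\varepsilon/2$ for all $j\in I$. Let $T$ be the set deleted at Step 4. If $w(T)>\theta$, the assertion holds. So let $w(T)\le\theta$. By (a), the subgradient $s$ is then admitted in (4), and (5) gives
$$\sum_{j\in T\cap P}w_ju_j\langle s,a_j\rangle\le\frac1{20}. \tag{13}$$
We claim that
$$\sum_{j\in I\setminus T}w_j\frac{D_j}{g_j}\ge\frac1{20}. \tag{14}$$

1) Suppose that (A) holds. Put $b_j=(\ell(y_j)-f(x))/g_j$. By (6), $\sum_Pw_ju_jb_j=0$. Some index of $J$ is not in $T$, so by (b)
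$$\ell(z)-f(x)\le f(z)-f(x)\le2\hat g.$$
Hence $b_j\le\langle s,a_j\rangle+2$ for $j\in P$. Now (13) gives $\sum_{T\cap P}w_ju_jb_j\le1/20+2\theta$. By (7) and (8), $D_j/g_j\ge1+b_j$. Therefore
$$\sum_{j\in P\setminus T}w_ju_j\frac{D_j}{g_j}\ge\Big(\frac18-\theta\Big)-\Big(\frac1{20}+2\theta\Big)\ge\frac1{20},$$
and (14) follows.

2) Suppose that (B) holds. Then $x-z\notin(3d/\Delta)C_j$ on a subset of $J$ of weight at least $1/32>\theta$. Not all of these indices are in $T$, so (d) implies $f(x)>f(z)+d$.

Write $x=z+\sum_Pc_j(y_j-z)$, where $c_j=10d\,w_ju_j/g_j$. Since $d=\max\{\hat g,\Delta\}$ and $\hat g>\varepsilon/2$,
$$\sum_{j\in P}c_j\le\frac{10dk\theta}{\hat g}=\frac d{2\hat g}\min\Big\{1,\frac\varepsilon\Delta\Big\}\le1.$$
Using $\ell(z)\le f(z)$, we obtain
$$d<\ell(x)-f(z)\le\sum_{j\in P}c_j\big(\ell(y_j)-f(z)\big).$$
For $j\in T\cap P$ use the inequality $\ell(y_j)-f(z)\le\langle s,y_j-z\rangle$. By (13), these indices contribute at most $d/2$. For the other indices $\ell(y_j)-f(z)\le D_j$. Thus $\sum_{P\setminus T}c_jD_j\ge d/2$, and division by $10d$ gives (14).

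It follows from (14) that $\sum_{I\setminus T}w_je_j\ge1/40$. By (c), for $j\in I\setminus T$,
$$e_j\le D_j/g_j\le1+2M/g_j\le5M/\varepsilon. \tag{15}$$
Since $\theta\le\varepsilon/(20k\Delta)$ and $k\Delta\ge480^2M$, we have $80\theta e_j\le1$. The inequality $e^{-t}\le1-t/2$, $0\le t\le1$, now gives
$$\sum_{j\in I\setminus T}w_j\exp(-80\theta e_j)\le1-40\theta\sum_{j\in I\setminus T}w_je_j\le1-\theta.$$
Deletions at Step 5 can only decrease the total weight further. ∎

**Theorem 1.** *Let $0<\varepsilon\le M$, $0<\Delta\le M$ and $r=\max_j\|\bar z-o_j\|_j$. For every convex $f$ and every choice of the relaxation points and stored cutting planes, the procedure $\pi$ stops after at most*
$$5300\,\frac{M^2}{\varepsilon^2}+5\cdot10^6\,\frac{M^2\ln p}{\Delta\min\{\varepsilon,\Delta\}}+80\log_2\Big(1+\frac rM\Big) \tag{16}$$
*oracle calls. It returns a point $z$ with $f(z)\le f(\bar z)$. If at least one geometry is $\Delta$-valid, then $z\in X^*(\varepsilon)$.*

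*Proof.* Fix any index $j$, and consider its executions of Step 5 with a given value $g_j=g$. Over all of them except the last, the sum of $D_j^2$ is at most $M^2$. The inequality $t-1/40\le10t^2$ gives $e_j\le10D_j^2/g^2$. Applying (15) to the last execution, we see that the sum of $e_j$ over all of them is at most
$$10M^2/g^2+1+2M/g.$$

The values $g$ form a geometric sequence with ratio $1/2$ in the interval $(\varepsilon/2,M+r]$. Hence the sum of $e_j$ over the whole run is at most
$$\frac{160M^2}{3\varepsilon^2}+\frac{8M}\varepsilon+2+\log_2\frac{M+r}\varepsilon\le E,\qquad E=65\,\frac{M^2}{\varepsilon^2}+\log_2\Big(1+\frac rM\Big).$$
Thus $W_j\ge p^{-1}\exp(-80\theta E)$ as long as $j\in I$.

If $I\neq\emptyset$ after $N$ iterations, Lemma 4 yields $p^{-1}\exp(-80\theta E)\le\exp(-\theta N)$, that is,
$$N\le80E+\theta^{-1}\ln p.$$
By (3), $\theta^{-1}\le5\cdot10^6M^2/(\Delta\min\{\varepsilon,\Delta\})$. Adding the last iteration and the call at Step 0 gives (16).

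The inequality $f(z)\le f(\bar z)$ follows from (7). By Lemma 3, a valid index can leave $I$ only at Step 5. At the end of that iteration $f(z)-f^*\le2g_j\le\varepsilon$. ∎

**Remark 4.** The list may be exponentially long. Suppose, for example, that at most $\nu$ unknown variables have to be rescaled by powers of two between $2^{-b}$ and $2^b$. Then $\ln p\le\nu\ln(n(2b+1))$. A choice among $q$ starting points adds $\ln q$.

Now consider an assumption of the kind used in [3], namely a bound on the initial level set. The following method needs neither $\varepsilon$ nor $\Delta$ as input.

**Step 0.** Choose $z_0\in\mathbb R^n$ and put $t=1$.

**Step 1.** Put $\xi_t=2^{-t}M$ and $\Delta_t=\min\{M,\ f(z_0)-f(z_{t-1})+\xi_t\}$.

**Step 2.** Find $z_t=\pi(z_{t-1},\xi_t,\Delta_t)$, using only the geometries with $z_{t-1}\in Q_j$.

**Step 3.** Replace $t$ by $t+1$ and return to Step 1.

**Theorem 2.** *Suppose that, for some $j$, the function $f$ is 1-Lipschitz in $\|\cdot\|_j$ and $L(z_0)\subset Q_j$. Put $\Delta_0=f(z_0)-f^*$. For every $\varepsilon\in(0,\Delta_0)$ the method finds an $\varepsilon$-solution in*
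$$O\Big(\frac{M^2}{\varepsilon^2}+\frac{M^2\ln p}{\varepsilon\Delta_0}\Big) \tag{17}$$
*oracle calls, with an absolute constant.*

*Proof.* Geometry $j$ is $\Delta_0$-valid, so $\Delta_0\le M=\xi_0$ and $z_0\in X^*(\xi_0)$. All points $z_t$ belong to $L(z_0)$, so this geometry is always used.

We show by induction that $z_t\in X^*(\xi_t)$. If $z_{t-1}\in X^*(\xi_t)$, this follows from $f(z_t)\le f(z_{t-1})$. Otherwise $\Delta_t<\Delta_0$. Then geometry $j$ is $\Delta_t$-valid, and Theorem 1 applies.

Since $f(z_{t-1})-f^*\le2\xi_t$, we have
$$\Delta_t\ge\max\{\xi_t,\ \Delta_0-\xi_t\}\ge\Delta_0/2.$$
Moreover, $r\le M$ in every run of $\pi$. By (16), run $t$ takes $O\big(M^2/\xi_t^2+M^2\ln p/(\xi_t\Delta_0)\big)$ calls. Summing these geometric sequences up to the first $t$ with $\xi_t\le\varepsilon$ gives (17). ∎

It remains to show that the logarithm and the level-set assumption are both needed. In the next theorem a deterministic method is any rule that chooses a trial point from the previous answers of the oracle. It may use full knowledge of the geometries. Its output is regarded as its last trial point.

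**Theorem 3.** *Let $\Delta\ge0$, and let $p\ge2$ and $m\ge2$ be integers with $24\Delta\sqrt m\le M$. Put*
$$N=\Big\lfloor(m-1)\ln\Big(1+\frac p{m-1}\Big)\Big\rfloor.$$
*There are $p$ Euclidean geometries in $\mathbb R^p$, all with $o_j=0$, that have the following property. For every deterministic method there are a convex function $f$ and an oracle for it such that one geometry is $\Delta$-valid, while the first $N$ trial points satisfy $f(x)-f^*\ge M/8$. If $m\ge p$, the same is true with $N=p-1$.*

*Proof.* Put $K=\sqrt{pm}$ and $\gamma=1/(2\sqrt m)$. Write $\|\cdot\|$ for the standard Euclidean norm, and $x_{-j}$ for $x$ with its $j$-th coordinate removed. Define
$$\|x\|_j^2=x_j^2/K^2+\|x_{-j}\|^2,\qquad Q_j=\{x:\|x\|_j\le M\},\qquad \omega_j=\tfrac12\|\cdot\|_j^2.$$
Put $\lambda(x)=-\frac1{4K}\sum_ix_i$. Then $|\lambda(x)|\le\gamma\|x\|/2$.

The answers are constructed during the run. Let $S_0=\{1,\dots,p\}$. Given the $t$-th trial point $x^t$, let $T_t$ consist of $\lceil|S_{t-1}|/m\rceil$ indices of $S_{t-1}$ with the largest values $|x_i^t|$. Put $S_t=S_{t-1}\setminus T_t$ and
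$$h_t(x)=\Big(\sum_{i\notin S_{t-1}}x_i^2+\frac{|S_{t-1}|}{|T_t|}\sum_{i\in T_t}x_i^2\Big)^{1/2},\qquad f_t=\lambda+\gamma\max_{l\le t}h_l.$$
The oracle returns the value and a subgradient of $f_t$ at $x^t$. A repeated point receives its earlier answer.

Since $\lceil a/m\rceil\le(a+m-1)/m$ for integer $a$,
$$|S_t|+m-1\ge(1-1/m)(|S_{t-1}|+m-1).$$
Together with $\ln\frac m{m-1}<\frac1{m-1}$, this shows that $S_N\ne\emptyset$. If $m\ge p$, one index is removed at a time, so $S_{p-1}\neq\emptyset$. In either case choose $j\in S_N$ and define
$$f(x)=\max\Big\{f_N(x),\ \ \lambda(x)+\gamma\|x_{-j}\|,\ \ \frac14\Big(\frac{x_j}K-M\Big)\Big\}. \tag{18}$$

First we check that the answers are correct for $f$. Let $\mu$ be the mean of $(x_i^t)^2$ over $i\in T_t$. Then $(x_i^t)^2\le\mu$ for all $i\in S_t$. Consequently, for every $l>t$,
$$h_l(x^t)^2\le\sum_{i\notin S_{t-1}}(x_i^t)^2+\mu\big(|T_t|+|S_t\setminus S_{l-1}|+|S_{l-1}|\big)=h_t(x^t)^2.$$
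In the same way $\|x^t\|\le h_t(x^t)$. Hence the first two terms in (18) do not exceed $f_t$ at $x^t$. Neither does the third, because
$$f_t(x^t)\ge\gamma\|x^t\|/2\ge\|x^t\|/(4K).$$
Thus $f(x^t)=f_t(x^t)\ge0$. Since $f_t\le f$, the returned vector belongs to $\partial f(x^t)$.

Next we check validity. The functions $\gamma h_t$ and $\gamma\|x_{-j}\|$ do not depend on $x_j$ and are $\frac12$-Lipschitz in $\|\cdot\|_j$. The Lipschitz constant of $\lambda$ in this norm is at most $\frac14\sqrt{1+1/m}<\frac12$, and that of the third term in (18) is $\frac14$. So $f$ is 1-Lipschitz.

Put $\alpha=x_j/K$. From (18),
$$f(x)\ge\max\Big\{-\frac\alpha4+\frac\gamma2\|x_{-j}\|,\ \frac{\alpha-M}4\Big\}\ge-\frac M8+\frac14\max\Big\{\Big|\alpha-\frac M2\Big|,\ \gamma\|x_{-j}\|\Big\}.$$
The value $-M/8$ is attained at $\alpha=M/2$, $x_{-j}=0$. Therefore $f^*=-M/8$, and $f(x^t)-f^*\ge M/8$ for $t\le N$. Finally, every $x\in X^*(\Delta)$ satisfies
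$$\|x\|_j\le M/2+4\Delta+8\Delta\sqrt m\le M.$$
So geometry $j$ is $\Delta$-valid. ∎

**Corollary 1.** *Consider lists of $p$ geometries with a common point $o_j=\bar z$, at least one of which is $\Delta$-valid. Take the worst case over such lists and over the dimension.*

1) *If $0<\Delta\le\varepsilon\le M/48$ and $p\ge(M/\Delta)^4$, the deterministic oracle complexity of finding an $\varepsilon$-solution is $\Theta\big((M/\Delta)^2\ln p\big)$.*
2) *If $\Delta=0$ and $\varepsilon<M/8$, it is at least $p-1$.*

*Proof.* In the first case the upper estimate is (16) with $r=0$. For the lower estimate take $m=\lfloor(M/(24\Delta))^2\rfloor\ge4$ in Theorem 3. Then $p\ge(m-1)^2$, so $\ln(1+p/(m-1))\ge\frac12\ln p$. The second assertion is trivial for $p=1$, and for $p\ge2$ it follows by taking $m=p$. ∎

## 4 Conclusion

A mixed algorithm has been constructed from $p$ level methods with unrelated norms and starting points. It permits arbitrary relaxation steps and needs no stored cutting planes. If one geometry has a correct Lipschitz constant and contains all $\varepsilon$-solutions, the cost of not knowing which one is a factor $O(\ln p)$, apart from a logarithm of the initial distances. For long lists this factor is optimal among deterministic methods. If that geometry contains the initial level set, the leading term $O(M^2/\varepsilon^2)$ does not depend on $p$. If it contains only the exact solutions, the cost can be linear in $p$.

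The results concern oracle calls. The absolute constants are large, and Step 2 as stated involves exponentially many subsets of indices. For $\Delta$ much larger than $\varepsilon$, the second term of (16) is not proved to be sharp, since the lower estimate has $\Delta^2$ in place of $\varepsilon\Delta$. Lower estimates for randomized methods are not considered.
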